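# Continuous-Time Portfolio Selection under Ambiguity: When Is the Least Sharpe Ratio the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For several particular objectives, an investor who is unsure of the market coefficients should act as if the model with the least Sharpe ratio were true. We determine how far this principle extends. Consider a frictionless diffusion market with a finite horizon and a deterministic interest rate. The excess drift (never zero) and the covariance (nondegenerate and càdlàg) move in a compact convex set, and portfolios depend on past prices only. We prove the principle for every lower semicontinuous, quasiconvex function of the joint law of the investor's gains and decisions, under any Borel constraint on their paths and a moment condition. No concavity, monotonicity or Markov structure is needed.

Conversely, if the drift of the fund that is efficient in that model is ambiguous, then every continuous preference over lotteries that is not quasiconvex has a minimax gap in some goal-reaching problem. We also characterize the existence of a worst case common to all path-dependent expected utility problems in two other classes of markets. For price-dependent ambiguity sets with nonempty interior, it exists if and only if the least Sharpe ratio is deterministic. For a smooth ambiguity set and bounded compound Poisson jumps, it exists if and only if the normalized jump measure is rotation invariant.

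KEYWORDS: Portfolio selection, continuous time, ambiguity, Sharpe ratio, mixture aversion, least favorable model, path dependence.

## 1 Introduction

Expected stock returns cannot be measured accurately, and optimal portfolios react strongly to them. A standard remedy, axiomatized by Gilboa and Schmeidler [7], is to judge a strategy by its performance in the worst of a set of models. The control problem then becomes a game against an opponent whose moves the investor cannot see.

Jin and Zhou [10] solved two such games, with the drift in a closed convex set and portfolios adapted to prices. One criterion was a concave increasing utility of terminal wealth, and the other was the Sharpe ratio of terminal wealth. The answers coincide: take the model with the smallest risk premium and solve the classical problem there. The first proof rests on monotonicity. The Sharpe ratio is neither monotone nor concave, and the second proof is a special computation. This leaves two questions. Why do the answers agree, and for which other investors does ambiguity amount to nothing more than pessimism?

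Related results are of two kinds. The first kind treats a given objective by a verification argument. Examples are Lin and Riedel [13] and Biagini and Pınar [2] for Merton's problem, and Pham, Wei and Zhou [14] for the mean–variance problem with ambiguous drift and correlation. The closest work to ours is Kim and Wong [12], who allow path-dependent expected utility, singular controls, stopping and an infinite horizon. They assume that the classical problem has a solution with a specific structure. In particular, its dual value must be differentiable with no duality gap, and an optimal strategy must be a functional of a one-dimensional dual process.

The second kind uses least favorable measures in the sense of Huber and Strassen [8]. Schied [16] covers concave utilities in this way, and Bernard et al. [1] cover preferences consistent with a stochastic order. These results concern terminal payoffs and depend on monotonicity.

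We show that the principle has a different source, which is the rotation invariance of Brownian motion. Our results are as follows.

1. In the market of Assumption 2.1, the principle holds for every *mixture-averse* criterion, meaning a lower semicontinuous quasiconvex function of the law of the investor's gains and decisions. This includes the expectation of any Borel path functional, subject to a moment condition. For expectations, every classically optimal strategy is robustly optimal once it is written in terms of normalized returns (Theorem 3.1).

2. Quasiconvexity is the exact condition. Fix a time-homogeneous market in which the efficient fund has an ambiguous drift. A continuous preference over lotteries obeys the principle for all horizons and reward schemes if and only if it is quasiconvex (Theorem 4.1).

3. Let the convex set of risk premia be bounded, exclude zero, and have nonempty interior. If it depends on past prices, a worst case common to all expected utility problems exists if and only if its distance from zero is deterministic (Theorem 5.1). If it is fixed and smooth and returns have bounded compound Poisson jumps, such a worst case exists if and only if the normalized jump measure is rotation invariant (Theorem 5.2).

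The proof of the first result never solves the classical problem. Take any classical strategy and represent its payoff as a stochastic integral. Then feed the strategy a rotated copy of the observed returns, chosen so that the direction in which the drift is bounded below always points along the integrand. Every deviation from the pessimistic model now favors the investor. The role of the integrand's sign is familiar from Chen and Epstein [4]. Piecewise constant rotations, which keep the construction adapted to prices, were used for another purpose by Émery [5].

Section 2 describes the market. Section 3 proves the principle, Section 4 gives the converse for preferences, and Section 5 gives the converses for markets. Section 6 concludes.

## 2 Market Setting

Fix $T<\infty$. Let $\Omega$ be the space of continuous paths $y:[0,T]\to\mathbb R^m$ with $y(0)=0$, let $\mathbb Q$ be Wiener measure, and let $e=(1,0,\dots,0)^\top$. A functional is *elementary* if it has the form $\sum_i z_i(y)\mathbf 1_{(t_i,t_{i+1}]}(t)$, where the finite partition is deterministic and $z_i$ is a bounded Borel function of $y|_{[0,t_i]}$.

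There are $m$ stocks and a bank account with deterministic integrable rate $r(\cdot)$. All amounts are discounted. Observing prices is the same as observing the excess returns $dR_i=dS_i/S_i-r\,dt$, which satisfy
$$dR(t)=B(t)\,dt+\sigma(t)\,dW(t),\qquad R(0)=0. \tag{1}$$
Write $a=\sigma\sigma^\top$. The investor knows only that $(B(t),a(t))\in\mathcal C(t)$.

**Assumption 2.1**

(i) *The sets $\mathcal C(t)$ are deterministic, nonempty, compact and convex, and have a Borel graph.*

(ii) *For some $\delta>0$, every $(B,a)\in\mathcal C(t)$ satisfies $|B|\le\delta^{-1}$ and $\delta I\le a\le\delta^{-1}I$.*

(iii) *The least Sharpe ratio $\kappa(t)\triangleq\min_{(B,a)\in\mathcal C(t)}(B^\top a^{-1}B)^{1/2}$ is positive.*

Fix a Borel minimizer $(B^*,a^*)$. Put $K=\delta^{-3/2}$, and call $u=(a^*)^{-1}B^*$ the *efficient fund*.

A *scenario* $P$ consists of a filtered probability space satisfying the usual conditions, an $m$-dimensional Brownian motion $W$, and progressive coefficients in (1) such that $(B(t),a(t))\in\mathcal C(t)$ and $a-a^*$ is càdlàg. The last requirement is void when the volatility is known, as in [10]. The coefficients need not be adapted to prices, and different scenarios may give $R$ mutually singular laws. We write $P^*$ for the scenario with coefficients $B^*$ and $(a^*)^{1/2}$, realized on $\Omega$.

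A set $\mathcal N\subset\Omega$ is *polar* if $\{R\in\mathcal N\}$ is null in every scenario. The investor's information $\{\mathcal G_t\}$ is the canonical filtration of $\Omega$, augmented by the polar sets and made right-continuous. In a scenario, $\mathcal G_t$-adapted processes are evaluated along $R$.

A *strategy* is a pair $\alpha=(\pi,c)$:

- $\pi$ is a $\mathcal G_t$-progressive $m\times n$ matrix process with $\int_0^T|\pi|^2dt<\infty$ outside a polar set. Its columns are the amounts held in the stocks in $n$ separate accounts.
- $c$ is a continuous $\mathcal G_t$-adapted process in $\mathbb R^l$. It records any other decisions, such as cumulative consumption, or $t\wedge\tau$ for a stopping time $\tau$.

The *outcome* of $\alpha$ is
$$\xi^\alpha=(G,c)\in E\triangleq C([0,T];\mathbb R^{n+l}),\qquad G(t)=\int_0^t\pi^\top dR .$$
Wealth equals initial capital plus gains minus consumption, so its path is a function of the outcome.

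We need two preliminary lemmas. Call $X$ a *$K$-process with drift $\eta$* if $X=\widetilde W+\int_0^\cdot\eta\,dt$ on some filtered probability space, where $\widetilde W$ is an $m$-dimensional Brownian motion and $\eta$ is progressive with $|\eta|\le K$.

The first lemma normalizes the returns. It is a matrix version of a construction in [12], and uses the pathwise integration method of Karandikar [11].

**Lemma 2.1** *There are a bounded $\mathcal G_t$-progressive matrix process $A$ and a continuous $\mathcal G_t$-adapted process $Y$ such that, in every scenario, $Y=\int A\,dR$ is a $K$-process whose drift satisfies*
$$e^\top\eta(t)\ge\kappa(t). \tag{2}$$
*Under $P^*$, the process $A$ is deterministic with bounded inverse, and $\eta=\kappa e$.*

*Proof:* Let $(B,a)\in\mathcal C(t)$. Differentiating $B^\top a^{-1}B$ at its minimizer in the direction of $(B,a)$ gives $2u^\top(B-B^*)-u^\top(a-a^*)u\ge0$. Since $u^\top B^*=u^\top a^*u=\kappa^2$,
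$$2u^\top B\ge\kappa^2+u^\top au\ge2\kappa\,(u^\top au)^{1/2}. \tag{3}$$

Choose a Borel orthogonal matrix $U(t)$ with first row $u^\top/|u|$. For orthogonal $U$ and $\delta I\le a\le\delta^{-1}I$, put $\Psi(U,a)=L^{-1}U$, where $L$ is the lower triangular Cholesky factor of $UaU^\top$. Extend $\Psi$ to a bounded Lipschitz function of all pairs of matrices. On the original domain $\Psi a\Psi^\top=I$, and the first row of $\Psi(U(t),a)$ is $u^\top/(u^\top au)^{1/2}$.

The coefficients are bounded, so the dyadic quadratic covariation sums of $R$ converge a.s. in every scenario. Taking right derivatives gives a single càdlàg $\mathcal G_t$-adapted process $d$ that equals $a-a^*$ on $[0,T)$ in every scenario. Put $A=\Psi(U,a^*+d)$.

By Lévy's theorem, $\int A\sigma\,dW$ is a Brownian motion. The drift $\eta=AB$ satisfies $|\eta|^2=B^\top a^{-1}B\le K^2$, and (3) gives (2). Under $P^*$ we have $d=0$ and $e^\top\eta=|\eta|=\kappa$, so $\eta=\kappa e$.

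It remains to define $\int A\,dR$ without reference to the scenario. Take deterministic step functions $U^j,a^j$ within $2^{-j}$ of $U,a^*$ in $L^2[0,T]$. Let $d^j$ be the step process that is reset to $d$ whenever it differs from $d$ by more than $2^{-j}$. Then $A^j=\Psi(U^j,a^j+d^j)$ satisfies $\int_0^T|A^j-A|^2dt\le C4^{-j}$, and $\int A^jdR$ is a finite sum on each path. By Doob's inequality and the Borel–Cantelli lemma, these sums converge uniformly to $\int A\,dR$, a.s. in every scenario. Let $Y$ be their limit, and put $Y=0$ on the polar set where convergence fails. *Q.E.D.*

**Lemma 2.2** *For $p>1$ there is $C=C(p,K,T)$ such that, for any two $K$-processes $X,X'$ and any Borel $f\ge0$,*
$$\mathbb E f(X)\le C\big(\mathbb E f(X')^p\big)^{1/p}.$$
*In particular, the law of every $K$-process is equivalent to $\mathbb Q$.*

*Proof:* The Girsanov density that removes a drift bounded by $K$ has moments of every real order, bounded in terms of the order, $K$ and $T$. Two applications of Hölder's inequality give
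$$\mathbb Ef(X)\le C_1\|f\|_{L^{\sqrt p}(\mathbb Q)}\le C(\mathbb Ef(X')^p)^{1/p}.$$
*Q.E.D.*

## 3 Mixture-Averse Models under Ambiguity

### 3.1 Model Formulation

Fix a Borel constraint set $D\subset E$ and a Borel weight $\Lambda:E\to[1,\infty)$. The set $D$ can express, for instance, a bankruptcy prohibition, a drawdown limit or a consumption ratchet. A strategy is *admissible* if, in every scenario,
$$\xi^\alpha\in D\ \text{ a.s.},\qquad \mathbb E\,\Lambda(\xi^\alpha)^p<\infty\ \text{ for some }p>1. \tag{4}$$
Let $\mathcal A$ be the set of admissible strategies. Define the set $\mathcal A^*$ of *classical* admissible strategies in the same way, with $P^*$ as the only scenario. Then $\mathcal A\subset\mathcal A^*$. We assume $\mathcal A^*\ne\emptyset$.

A *test function* is a Borel $F:E\to\mathbb R$ with $|F|/\Lambda$ bounded. Let $\mathcal M$ be the set of probability measures on $D$ that integrate $\Lambda$. Give it the weakest topology in which $\mu\mapsto\mu(F)\triangleq\int F\,d\mu$ is continuous for every test function. A *criterion* is a map $V:\mathcal M\to[-\infty,\infty]$.

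Write $J(\alpha,P)$ for the value of $V$ at the law of $\xi^\alpha$ under $P$. The robust problem is
$$\text{Maximize }\ \inf_P J(\alpha,P)\quad\text{s.t. }\alpha\in\mathcal A. \tag{5}$$
The value of the classical problem is $v^*\triangleq\sup_{\alpha\in\mathcal A^*}J(\alpha,P^*)$.

**Definition 3.1** A criterion $V$ is *mixture averse* if $\{\mu:V(\mu)\le v\}$ is convex and closed in $\mathcal M$ for every $v\in\mathbb R$.

Convexity of these sets says that a coin toss between two prospects is never strictly better than both of them. Sarver [15] studies a related notion for dynamic preferences. Here are some examples, with $\Lambda$ chosen to dominate the functions involved. In each, $H$ is an arbitrary Borel function of the outcome.

- Expected utility $\mu(H)$.
- Any supremum of expectations. This covers $\mathbb EH-\gamma\operatorname{Var}(H)=\sup_z\mathbb E[H-\gamma(H-z)^2]$ for $\gamma>0$, and mean–CVaR criteria.
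- The lower $p$-quantile of $H$, whose sublevel sets are $\{\mu:\mu(H\le v)\ge p\}$.
- The Sharpe ratio $(\mathbb EH)^+/\operatorname{Std}(H)$, with $0/0=0$. For $v\ge0$ its sublevel set is $\{\mathbb EH\le v\operatorname{Std}(H)\}$, and the standard deviation is concave in $\mu$.

We say that a test function $F$ *supports* $V$ at $\mu^*$ if, for all $\mu\in\mathcal M$,
$$\mu(F)\ge\mu^*(F)\Rightarrow V(\mu)\ge V(\mu^*),\qquad \mu(F)>\mu^*(F)\Rightarrow V(\mu)>V(\mu^*). \tag{6}$$
An expectation is supported everywhere. A supremum of expectations is supported wherever the supremum is attained.

### 3.2 Optimal Robust Portfolios

We first explain how a classical strategy is used in the ambiguous market. Under $P^*$, the processes $R$ and $Y$ generate the same augmented filtration. Hence any $\alpha\in\mathcal A^*$ can be written, up to null sets, as
$$\pi(t)=A(t)^\top h(t,Y),\qquad \xi^\alpha=\Xi(Y).$$
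Here $h$ is predictable for the canonical filtration, $\Xi=(g,\mathbf c):\Omega\to E$ is Borel, and $g$ is a version of $\int h^\top dy$.

An *elementary rotation* is a map $\Gamma y=\int O(t,y)\,dy$, where $O$ is elementary with orthogonal values. For $X=\Gamma Y$ define
$$\alpha[X]\triangleq\big(A^\top O(\cdot,Y)^\top h(\cdot,X),\ \mathbf c(X)\big). \tag{7}$$
The choice $O=I$ gives $\alpha[Y]$.

**Lemma 3.1** *We have $\alpha[X]\in\mathcal A$, and its outcome is $\Xi(X)$ in every scenario.*

*Proof:* In every scenario $X$ is a $K$-process. By Lemma 2.2, the inverse image under $X$ of a $\mathbb Q$-null set is polar. Thus (7) has the adaptedness and integrability required of a strategy.

Its gains are $\int h(t,X)^\top dX$. Approximate $h$ by elementary functionals in $L^2[0,T]$, in $\mathbb Q$-probability. The law of $X$ is equivalent to $\mathbb Q$, so passing to the limit shows that this integral equals $g(X)$ a.s. Finally, Lemma 2.2 transfers both conditions in (4) from $\Xi(Y)$ under $P^*$ to $\Xi(X)$ under any scenario, with $\sqrt p$ in place of $p$. *Q.E.D.*

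For a predictable functional $\vartheta$ with $|\vartheta|\le K$, let $\mathbb P_\vartheta$ be the Girsanov measure on $\Omega$ under which $w=y-\int\vartheta\,dt$ is a Brownian motion. Every $f\in L^p(\mathbb P_\vartheta)$ with $p>1$ has a representation
$$f=\mathbb E_\vartheta f+\int_0^TZ^\top dw,\qquad \mathbb E_\vartheta\Big(\int_0^T|Z|^2dt\Big)^{p/2}<\infty, \tag{8}$$
with $Z$ predictable. This follows from the martingale representation property, which is preserved by an equivalent change of measure [9, Chapter III], and the Burkholder–Davis–Gundy inequality.

The next proposition is the main step. It holds for any Borel function $\kappa:[0,T]\to[0,K]$.

**Proposition 3.1** *Suppose $|\vartheta(t,y)|\le\kappa(t)$. Let $f\in L^p(\mathbb P_\vartheta)$ be Borel, with $p>1$, and let $Z$ be as in (8). There are elementary $Z^j$ with $\mathbb E_\vartheta(\int_0^T|Z^j-Z|^2dt)^{p/2}\to0$, elementary rotations $\Gamma^j$, and numbers $\varepsilon_j\to0$ with the following property. For every $K$-process $Y$ satisfying (2), the process $X^j=\Gamma^jY$ satisfies*
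$$\mathbb Ef(X^j)\ \ge\ \mathbb E_\vartheta f+\mathbb E\int_0^T\big(\kappa|Z^j|-\vartheta^\top Z^j\big)(t,X^j)\,dt-\varepsilon_j\ \ge\ \mathbb E_\vartheta f-\varepsilon_j. \tag{9}$$

*Proof:* Elementary functionals are dense for the norm in (8), so we can choose $Z^j$ as stated. The remainder
$$r_j(y)=f(y)-\mathbb E_\vartheta f-\int_0^TZ^j(t,y)^\top\big(dy(t)-\vartheta(t,y)\,dt\big)$$
is defined path by path, and it tends to zero in $L^p(\mathbb P_\vartheta)$. Put $\varepsilon_j=C\|r_j\|_{L^p(\mathbb P_\vartheta)}$, with $C$ from Lemma 2.2. Then every $K$-process $X$, with drift $\eta^X$, satisfies
$$\Big|\,\mathbb Ef(X)-\mathbb E_\vartheta f-\mathbb E\int_0^TZ^j(t,X)^\top\big(\eta^X(t)-\vartheta(t,X)\big)dt\,\Big|\le\varepsilon_j. \tag{10}$$

Choose a Borel map $z\mapsto\mathsf O(z)$ into the orthogonal matrices such that $\mathsf O(z)^\top z=|z|e$. Write $Z^j=\sum_iz_i\mathbf 1_{(t_i,t_{i+1}]}$. Define $x=\Gamma^jy$ recursively by $x(0)=0$ and
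$$x(t)=x(t_i)+\mathsf O(z_i(x))\big(y(t)-y(t_i)\big),\qquad t\in(t_i,t_{i+1}].$$
The vector $z_i(x)$ uses only the part of $x$ already constructed, which is a function of $y|_{[0,t_i]}$. So $\Gamma^j$ is an elementary rotation.

On $(t_i,t_{i+1}]$ the $K$-process $X^j$ has drift $\mathsf O(z_i)\eta$, where $z_i=z_i(X^j)$. By (2),
$$z_i^\top\mathsf O(z_i)\eta=|z_i|\,e^\top\eta\ge\kappa|z_i|.$$
Substituting in (10) gives the first inequality in (9). The second follows from $|\vartheta|\le\kappa$. *Q.E.D.*

**Theorem 3.1** *Let Assumption 2.1 hold and let $V$ be mixture averse.*

(i) *The robust and the classical problem have the same value:*
$$\sup_{\alpha\in\mathcal A}\inf_PJ(\alpha,P)=\inf_P\sup_{\alpha\in\mathcal A}J(\alpha,P)=v^*. \tag{11}$$

(ii) *Let $\alpha^*\in\mathcal A^*$ be any optimal classical strategy, and suppose that $V$ is supported by a test function at the $P^*$-law $\mu^*$ of its outcome. Then $(\alpha^*[Y],P^*)$ is a saddle point of Problem (5). That is, for all $\alpha\in\mathcal A$ and all scenarios $P$,*
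$$J(\alpha,P^*)\le J(\alpha^*[Y],P^*)\le J(\alpha^*[Y],P).$$

*Proof:* Take $\vartheta=\kappa e$, so that $\mathbb P_\vartheta$ is the law of $Y$ under $P^*$.

(i) The first term of (11) is at most the second. The second is at most $v^*$ because $\mathcal A\subset\mathcal A^*$.

Let $v<v^*$ be real. Choose $\alpha\in\mathcal A^*$ whose outcome $\Xi(Y)$ has a $P^*$-law $\mu$ with $V(\mu)>v$. The signed measures on $D$ that integrate $\Lambda$ form a locally convex space in the topology induced by the test functions, and its continuous linear functionals are given by test functions. The measure $\mu$ lies outside the closure of the convex set $\{V\le v\}$. By the Hahn–Banach theorem there are a test function $F$ and $\varepsilon>0$ such that
$$\mu'\in\mathcal M,\quad \mu'(F)\ge\mu(F)-\varepsilon\quad\Longrightarrow\quad V(\mu')>v .$$

By (4), Proposition 3.1 applies to $f=F\circ\Xi$. Take $j$ with $\varepsilon_j\le\varepsilon$. By Lemma 3.1 and (9), the strategy $\alpha[X^j]$ is admissible and satisfies $J(\alpha[X^j],P)>v$ in every scenario. Let $v\uparrow v^*$.

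(ii) Let $F$ support $V$ at $\mu^*$, and put $f=F\circ\Xi$, where $\Xi$ now represents $\alpha^*$. By optimality and the strict implication in (6), no strategy in $\mathcal A^*$ gives $F$ a $P^*$-expectation above $\mu^*(F)$. This applies in particular to $\alpha^*[X^j]$. Hence (9), used under $P^*$, gives
$$\mathbb E_{P^*}I_j(X^j)\le\varepsilon_j,\qquad\text{where } I_j\triangleq\int_0^T\kappa\big(|Z^j|-e^\top Z^j\big)dt\ge0 .$$

By Lemma 2.2, $\mathbb E_\vartheta[1\wedge I_j]\le C\varepsilon_j^{1/2}\to0$. On the other hand, $I_j\to\int_0^T\kappa(|Z|-e^\top Z)\,dt$ in $\mathbb P_\vartheta$-probability. Since $\kappa>0$,
$$Z=|Z|e\qquad dt\otimes\mathbb Q\text{-a.e.} \tag{12}$$

Now fix any scenario, apply (10) with $X=Y$, and let $j\to\infty$. The passage to the limit is justified by Lemma 2.2, applied to $(\int_0^T|Z^j-Z|^2dt)^{1/2}$. By (12) and (2),
$$\mathbb E_Pf(Y)=\mu^*(F)+\mathbb E_P\int_0^T|Z(t,Y)|\big(e^\top\eta(t)-\kappa(t)\big)dt\ \ge\ \mu^*(F).$$
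By (6), $J(\alpha^*[Y],P)\ge V(\mu^*)=v^*$. Finally $J(\alpha^*[Y],P^*)=v^*\ge J(\alpha,P^*)$ for every $\alpha\in\mathcal A$. *Q.E.D.*

**Remark 3.1** Part (ii) explains the Sharpe ratio theorem of [10]. Let $H=G(T)$, with $n=1$, have Sharpe ratio $\varsigma\in(0,\infty)$ under $\mu^*$, and put $\gamma=\mu^*(H^2)/\mu^*(H)$. Then $\mu^*((\gamma-H)^2)=\gamma^2/(1+\varsigma^2)<\gamma^2$. Any $\mu$ with $\mu((\gamma-H)^2)<\gamma^2$ gives $H$ a positive mean, and its Sharpe ratio $\varsigma_\mu$ satisfies
$$\frac{\gamma^2}{1+\varsigma_\mu^2}=\min_{z\in\mathbb R}\mu\big((\gamma-zH)^2\big)\le\mu\big((\gamma-H)^2\big).$$
So $-(\gamma-H)^2$ supports the Sharpe ratio at $\mu^*$. The conclusion of [10] therefore persists under ambiguous volatility and under any constraint $D$ for which the classical problem has a solution with $0<\varsigma<\infty$.

**Remark 3.2** The upper bound in (11) uses only $P^*$, while the lower bound holds against all scenarios. So the theorem holds for every intermediate family of scenarios. One such family consists of the drifts and volatilities adapted to the unobserved Brownian motion $W$.

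## 4 Necessity of Mixture Aversion

### 4.1 Model Formulation

We now fix the investor's preference and vary the problem she faces. Let $\mathcal Z$ be a Polish space of prizes. Let $\mathcal U$ be a weakly continuous real function on the probability measures on $\mathcal Z$, which we call lotteries. A *reward scheme* is a Borel probability kernel $N$ from $E$ to $\mathcal Z$. It induces the criterion $V(\mu)=\mathcal U(\mu N)$, with $\Lambda=1$.

The simplest case is a *goal-reaching problem*. There is one account, with initial capital $x\in(0,1)$, and wealth $x+G$ must stay nonnegative. The investor receives a lottery $\rho_1$ if $x+G(T)\ge1$, and a lottery $\rho_0$ otherwise.

**Assumption 4.1** *The set $\mathcal C$ and the minimizer $(B^*,a^*)$ do not depend on $t$. There is $(B',a^*)\in\mathcal C$ with $\kappa'\triangleq u^\top B'/\kappa>\kappa$.*

The second condition says that the drift of the efficient fund is ambiguous. For one stock with known volatility, it says that the drift interval is not a single point.

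### 4.2 Characterization of Preferences

**Theorem 4.1** *Under Assumptions 2.1 and 4.1, the following are equivalent.*

(a) *$\mathcal U$ is quasiconvex.*

(b) *The equalities (11) hold for every horizon, constraint set and reward scheme.*

(c) *The first equality in (11) holds for every goal-reaching problem, with every horizon.*

*Proof:* The map $\mu\mapsto\mu N$ is affine and continuous. So (a) implies (b) by Theorem 3.1. Clearly (b) implies (c).

Suppose (a) fails. Then there are lotteries $\rho_0,\rho_1$ such that the continuous function
$$\phi(p)=\mathcal U\big((1-p)\rho_0+p\rho_1\big),\qquad p\in[0,1],$$
has maximum $\bar\phi>\max\{\phi(0),\phi(1)\}$. Let $p^*\in(0,1)$ be its smallest maximizer. Write $p^*=\Phi(z)$, where $\Phi$ is the standard normal distribution function. Since $\phi(1)<\bar\phi$, we can choose $T$ so large that
$$\phi(p')<\bar\phi,\qquad p'\triangleq\Phi\big(z+(\kappa'-\kappa)\sqrt T\big).$$
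Consider the goal-reaching problem with $x=\Phi(z-\kappa\sqrt T)$. In it, $J(\alpha,P)$ is $\phi$ evaluated at the probability of reaching the goal.

Put $H_b=\{y:e^\top y(T)\ge b\}$, $b^*=\kappa T-z\sqrt T$ and $H^*=H_{b^*}$. Let $P'$ be the scenario with constant coefficients $(B',a^*)$. Let $\mathbb P^*$ and $\mathbb P'$ be the laws of $Y$ under $P^*$ and $P'$. Then
$$\mathbb Q(H^*)=x,\qquad\mathbb P^*(H^*)=p^*,\qquad\mathbb P'(H^*)=p'.$$

*Step 1: the min–max value is $\bar\phi$.* For $b\ge b^*$, let $\alpha_b$ be the classical strategy whose gains are the $\mathbb Q$-martingale closed by $\mathbf 1_{H_b}-\mathbb Q(H_b)$. Since $\mathbb Q(H_b)\le x<1$, the strategy $\alpha_b[Y]$ is admissible and reaches the goal exactly when $Y\in H_b$.

Fix a scenario. The probability of this event is continuous in $b$ by Lemma 2.2. It is at least $p^*$ at $b=b^*$ by (2), and it tends to zero as $b\to\infty$. So it equals $p^*$ for some $b$, and $\sup_\alpha J(\alpha,P)=\bar\phi$.

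*Step 2: the max–min value is smaller.* We use the Neyman–Pearson argument of quantile hedging [6]. Let $\alpha\in\mathcal A$. The laws of $R$ under $P^*$ and $P'$ are equivalent. So there is a Borel set $H$ such that, in both scenarios, the goal is reached a.s. exactly when $Y\in H$. Under $\mathbb Q$ wealth is a nonnegative local martingale, and hence $\mathbb Q(H)\le x$.

Let $L=d\mathbb P^*/d\mathbb Q$. Then $H^*=\{L\ge\ell\}$ for some $\ell>0$, and
$$\int_{H\triangle H^*}|L-\ell|\,d\mathbb Q=p^*-\mathbb P^*(H)-\ell\big(x-\mathbb Q(H)\big)\le p^*-\mathbb P^*(H). \tag{13}$$
In particular $\mathbb P^*(H)\le p^*$.

Suppose $\inf_PJ(\alpha_j,P)\to\bar\phi$ for admissible strategies $\alpha_j$ with success sets $H^j$. Then $\phi(\mathbb P^*(H^j))\to\bar\phi$. As $p^*$ is the smallest maximizer, $\mathbb P^*(H^j)\to p^*$. Since $L\ne\ell$ a.s., (13) gives $\mathbb Q(H^j\triangle H^*)\to0$. Therefore $\mathbb P'(H^j)\to p'$ and $J(\alpha_j,P')\to\phi(p')<\bar\phi$, a contradiction. Thus (c) fails. *Q.E.D.*

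**Remark 4.1** The gap arises because the investor wants a particular mixture of $\rho_0$ and $\rho_1$. She can afford it only by betting on the market, and she does not know the odds of that bet. If $\phi$ has a unique maximizer in $[0,1]$ and it is interior, the proof works for every $T>0$. There is no conflict with the results for monotone preferences in [1]: for such preferences, $\phi$ is monotone whenever $\rho_0$ and $\rho_1$ are stochastically ordered.

## 5 Markets with a Universal Worst Case

### 5.1 Model Formulation

Proposition 3.1 uses two properties of the market: $\kappa$ is deterministic, and the noise is rotation invariant. We show that each is necessary in a natural class of models.

In this section the volatility is known, and we work directly with normalized returns $y$. A scenario is a measure $\mathbb P_\theta$, where the risk premium $\theta$ is a predictable process with values in an ambiguity set $\Theta$. Strategies use the augmented filtration of $y$, with $\pi$ predictable, and their gains are $G=\int\pi^\top dy$. Admissibility is defined by (4).

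An *expected utility problem* is specified by $n,l,D,\Lambda$ and a test function $F$. Write $v(\theta)=\sup_{\alpha\in\mathcal A}\mathbb E_\theta F(\xi^\alpha)$.

**Definition 5.1** A risk premium $\theta^\circ$ with values in $\Theta$ is a *universal worst case* if, in every expected utility problem,
$$\sup_{\alpha\in\mathcal A}\inf_\theta\mathbb E_\theta F(\xi^\alpha)=v(\theta^\circ).$$

Such a $\theta^\circ$ satisfies
$$v(\theta^\circ)\le v(\theta)\quad\text{for every }\theta\text{ and every problem.} \tag{14}$$

### 5.2 Price-Dependent Ambiguity

Let $\Theta(t,y)$ be a predictable family of compact convex sets with nonempty interior. Assume that they lie in the ball of radius $K$ and do not contain $0$. Let $\theta^*(t,y)$ be the point of least norm in $\Theta(t,y)$.

**Theorem 5.1** *A universal worst case exists if and only if $|\theta^*(t,y)|$ is $dt\otimes\mathbb Q$-a.e. equal to a deterministic function. In that case it equals $\theta^*$ a.e.*

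*Proof:* Suppose $|\theta^*|=\kappa(t)$, after a modification on a null set. Put $A=\mathsf O(\theta^*)^\top$ and $Y=\int A\,dy$. By convexity, $e^\top A\theta=\theta^{*\top}\theta/|\theta^*|\ge\kappa$ for $\theta\in\Theta$. So $Y$ satisfies (2) in every scenario.

Given an admissible strategy $\alpha$ with outcome $\Xi(y)$, apply Proposition 3.1 with $\vartheta=\theta^*$ and $f=F\circ\Xi$. As in Lemma 3.1, formula (7) gives an admissible strategy with outcome $\Xi(X^j)$. By (9) it earns at least $\mathbb E_{\theta^*}F(\xi^\alpha)-\varepsilon_j$ in every scenario. Hence $\theta^*$ is universal.

Conversely, let $\theta^\circ$ be universal. Write $\mathbb E^\circ$ for $\mathbb E_{\theta^\circ}$, $w^\circ=y-\int\theta^\circ dt$, and $\mathcal F_t$ for the filtration of $y$. We use problems with one account and $\Lambda(g)=1+\|g\|_\infty^2$. The set $D$ consists of the paths whose dyadic quadratic variation on $[0,t]$ equals $t$ at every dyadic time $t$. The admissible portfolios are then exactly those with $|\pi|=1$ a.e.

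*Step 1: a family of test problems.* Fix $0<t_1<t_2\le T$ and $\gamma\in\mathbb R$. For $t\le t_1$ put
$$M(t)=\mathbb E^\circ\Big[\int_{t_1}^{t_2}|\theta^\circ(t')|\,dt'\,\Big|\,\mathcal F_t\Big]-\gamma=M(0)+\int_0^t\zeta^\top dw^\circ .$$
The martingale $M$ is bounded, and $\zeta$ does not depend on $\gamma$.

Divide $(0,t_1]$ into equal intervals $I=(s,s+\tau]$ with $\tau\le1$, and define
$$F_I(g)=\big(\tau^{1/4}+g(s+\tau)-g(s)\big)^+\big(g(t_2)-g(t_1)-\gamma\big).$$
Fix a risk premium $\theta$. Let $\theta^I$ equal $\theta$ on $I$ and $\theta^\circ$ elsewhere, and write $\mathbb E^I$ for $\mathbb E_{\theta^I}$. Put $z_I=(\mathbb E^\circ\int_I|\zeta|^2dt)^{1/2}$. We claim that the value $v_I$ of the problem with payoff $F_I$ satisfies
$$v_I(\theta^I)=\tau^{1/4}M(0)+\mathbb E^\circ\int_I|\zeta+M\theta|\,dt+O\big(\tau^{3/4}z_I+\tau^{3/2}\big), \tag{15}$$
with a constant independent of $I$ and $\tau$.

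*Step 2: proof of (15).* The first factor of $F_I$ is nonnegative and known at time $t_1$. So $\pi=\theta^\circ/|\theta^\circ|$ is optimal on $(t_1,t_2]$. Writing $\Delta(t)=G(t)-G(s)$, we obtain
$$v_I(\theta^I)=\sup_{|\pi|=1}\mathbb E^I\big[(\tau^{1/4}+\Delta(s+\tau))^+M(s+\tau)\big].$$
The variable $\Delta(s+\tau)$ differs from an $N(0,\tau)$ variable by at most $K\tau$. Removing the positive part therefore changes the expectation by $O(\tau^2)$, uniformly in $\pi$.

By Itô's product rule, the resulting expectation equals
$$\tau^{1/4}M(0)+\mathbb E^I\int_I\pi^\top(\zeta+M\theta)\,dt+\mathbb E^I\int_I(\tau^{1/4}+\Delta)\,\zeta^\top(\theta-\theta^\circ)\,dt. \tag{16}$$
To justify this, let $L_I=d\mathbb P_{\theta^I}/d\mathbb P_{\theta^\circ}$. With norms taken under $\mathbb P_{\theta^\circ}$,
$$\mathbb E^I\Big(\int_I(\tau^{1/4}+\Delta)^2|\zeta|^2dt\Big)^{1/2}\le\|L_I\|_4\,\big\|\tau^{1/4}+\sup_I|\Delta|\big\|_4\,z_I\le C\tau^{1/4}z_I .$$
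This bound and the boundedness of $M$ show that the stochastic integrals omitted from (16) have mean zero. By the Cauchy–Schwarz inequality in time, the bound also shows that the last term of (16) is $O(\tau^{3/4}z_I)$.

The supremum over $\pi$ of the middle term is $\mathbb E^I\int_I|\zeta+M\theta|\,dt$. Since $\|L_I-1\|_2\le C\tau^{1/2}$, replacing $\mathbb E^I$ by $\mathbb E^\circ$ costs $O(\tau z_I+\tau^{3/2})$. This proves (15).

*Step 3: $\zeta$ vanishes.* By (14), $v_I(\theta^\circ)\le v_I(\theta^I)$. Apply (15) to both sides and sum over $I$. Since $\sum_Iz_I\le C\tau^{-1/2}$, the total error is $O(\tau^{1/4})$. Letting $\tau\to0$,
$$\mathbb E^\circ\int_0^{t_1}|\zeta+M\theta^\circ|\,dt\le\mathbb E^\circ\int_0^{t_1}|\zeta+M\theta|\,dt .$$
Take for $\theta$ a predictable pointwise minimizer of $|\zeta+M\theta|$. It follows that, for a.e. $(t,y)$ with $t\le t_1$ and all rational $\gamma$, the point $\theta^\circ$ minimizes $|\zeta+M\theta|$ over $\theta\in\Theta(t,y)$. The first-order condition is
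$$M\,(\zeta+M\theta^\circ)^\top(\theta-\theta^\circ)\ge0\qquad\text{for all }\theta\in\Theta(t,y).$$

Fix such a pair $(t,y)$ and divide by $|M|$. Vary $\gamma$ so that $M\to0$, first from above and then from below. We obtain $\zeta^\top(\theta-\theta^\circ)=0$ on $\Theta(t,y)$. This set has nonempty interior, so $\zeta=0$.

*Step 4: conclusion.* By Step 3, $\mathbb E^\circ[\int_{t_1}^{t_2}|\theta^\circ|\,dt\mid\mathcal F_{t_1}]$ is constant for all $t_1<t_2$. Thus $\int_0^\cdot(|\theta^\circ|-\mathbb E^\circ|\theta^\circ|)\,dt$ is a continuous martingale of finite variation, and it vanishes. So $|\theta^\circ|$ is deterministic.

Finally take $F(g)=g(T)$, for which $v(\theta)=\mathbb E_\theta\int_0^T|\theta|\,dt$. By (14),
$$\int_0^T|\theta^\circ|\,dt\le\mathbb E_{\theta^*}\int_0^T|\theta^*|\,dt .$$
Since $|\theta^*|\le|\theta^\circ|$ pointwise, the norms agree a.e. The point of least norm is unique, so $\theta^\circ=\theta^*$ a.e. *Q.E.D.*

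**Remark 5.1** Jin and Zhou [10, Section 5] expected their results to persist for coefficients adapted to prices. Take one stock with excess drift in $[b_1,b_2]$, where $0<b_1<b_2$. Let its volatility be a known predictable functional $\sigma(t,y)$, bounded above and away from zero. Then $|\theta^*|=b_1/\sigma$, so a universal worst case exists only if $\sigma$ is deterministic. This statement concerns all path-dependent problems together. It does not decide the matter for a particular utility of terminal wealth.

### 5.3 Markets with Jumps

Now let $y=y^c+y^d$. Under $\mathbb Q$, $y^c$ is a Brownian motion and $y^d$ is an independent compensated compound Poisson process. Its Lévy measure $\nu$ is a known finite measure on $\mathbb R^m\setminus\{0\}$ with bounded support. Paths of returns and gains are now càdlàg. The measure $\mathbb P_\theta$ gives $y^c$ the drift $\theta$ and leaves the jump compensator unchanged.

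Let $\Theta$ be a fixed compact convex set with nonempty interior, lying in the ball of radius $K$ and not containing $0$. Assume that it has a unique inner unit normal at each boundary point. A confidence ellipsoid is the main example.

**Theorem 5.2** *A universal worst case exists if and only if $\nu$ is invariant under all orthogonal transformations.*

*Proof:* Suppose $\nu$ is invariant. Rotate coordinates so that the point of least norm in $\Theta$ is $\kappa e$. Then $e^\top\theta\ge\kappa$ on $\Theta$.

Extend the definition of a $K$-process by adding a compensated jump part with compensator $dt\,\nu(dx)$. Lemma 2.2 still holds: removing the drift does not change this compensator, and deterministic characteristics determine the law. By the invariance of $\nu$, an elementary rotation of a $K$-process is a $K$-process. So Lemma 3.1 also holds, with $A=I$ and $Y=y$.

Every square-integrable functional is a constant plus a Brownian integral plus an integral against the compensated jump measure [9, Theorem III.4.34]. Let $f\in L^p(\mathbb P_{\kappa e})$, where we may take $1<p\le2$. By density, $f-\mathbb E_{\kappa e}f$ is an $L^p$ limit of sums of two such integrals with bounded elementary integrands.

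Subtract both integrals in the definition of $r_j$ in Proposition 3.1. The jump integral has mean zero along every $K$-process, so (10) and (9) are unchanged. As in Theorem 5.1, $\kappa e$ is a universal worst case.

Conversely, let $\theta^\circ$ be universal. Use $m$ accounts. Let $D$ consist of the paths with finitely many jumps whose continuous quadratic covariation, computed along dyadic partitions, is $tI$. The admissible gains are then $G=\int O\,dy$ with $O$ predictable and orthogonal. Put
$$\varphi(x)=\int e^{-|x-x'|^2}\nu(dx'),\qquad\psi(O)=\int\varphi(Ox)\,\nu(dx).$$
The Gaussian kernel defines an orthogonally invariant inner product on finite signed measures. In its norm, $\|O\nu-\nu\|^2=2(\psi(I)-\psi(O))$, where $O\nu$ is the image measure. Hence the continuous function $\psi$ attains its maximum exactly on the compact group $\mathcal H=\{O:O\nu=\nu\}$.

For a unit vector $z$ and $k\in\mathbb N$, take
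$$F(g)=z^\top g(T)+k\sum_{t:\,g(t)\ne g(t-)}\varphi\big(g(t)-g(t-)\big)$$
on $D$, with $\Lambda=1+|F|$. Then
$$\mathbb E_\theta F(G)=\mathbb E_\theta\int_0^T\big[z^\top O(t)\theta(t)+k\psi(O(t))\big]dt.$$
Let $O_k$ maximize $\min_{\theta\in\Theta}z^\top O\theta+k\psi(O)$ over orthogonal $O$, and let $q_k$ be the maximum.

Against any process $O(\cdot)$, a predictable pointwise minimizing $\theta$ holds the payoff to at most $Tq_k$. Universality therefore gives $v(\theta^\circ)\le Tq_k$. Under $\theta^\circ$, the constant strategy $O_k$ has an integrand that is everywhere at least $q_k$. Consequently
$$z^\top O_k\theta^\circ(t,y)=\min_{\theta\in\Theta}z^\top O_k\theta\qquad\text{a.e.}$$

Fix $(t,y)$ at which this holds for all $k$ and all $z$ in a countable dense subset of the sphere. Then $\theta^\circ(t,y)$ is a boundary point of $\Theta$, and $O_k^\top z$ is its inner unit normal $\mathbf n$.

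Comparing $O_k$ with $I$ gives $\psi(O_k)\ge\psi(I)-2K/k$. So any limit point $O$ of $(O_k)$ belongs to $\mathcal H$ and satisfies $O\mathbf n=z$. The compact orbit $\mathcal H\mathbf n$ is thus dense in the sphere, and $\mathcal H$ acts transitively.

The uniform distribution is then the only $\mathcal H$-invariant probability on each sphere centered at $0$. Averaging $\nu=O\nu$ over the Haar measure of $\mathcal H$ shows that $\nu$ is a mixture of these uniform distributions. *Q.E.D.*

**Remark 5.2** In the original coordinates, the jump distribution must be elliptical with the same shape matrix as the diffusion covariance. Elliptical laws play a similar role in Chamberlain's one-period characterization of mean–variance preferences [3].

## 6 Concluding Remarks

The expected utility and Sharpe ratio results of Jin and Zhou have a common cause. The investor can rotate the noise that drives her strategy, and at an optimum no rotation helps her. This aligns the exposure of her objective with the direction in which the risk premium is bounded below. The argument applies to every mixture-averse criterion. Theorems 4.1, 5.1 and 5.2 show that mixture aversion, a deterministic least Sharpe ratio and rotation invariance are each necessary in the settings considered there.

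Our criteria and constraints refer to the investor's own gains and decisions. Benchmarks that depend directly on stock prices, limits on individual positions and transaction costs are not invariant under rotation, and are not covered. Neither are random interest rates or infinite horizons. The converse theorems quantify over whole classes of problems, so a narrower class may still have a common worst case. Computing the robust value for preferences that are not quasiconvex remains open in general.
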